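# Performance bounds for high-dimensional linear models with arbitrary stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for the Lasso with a fixed design and serially dependent errors assume that the dependence decays at some rate. We ask whether the design can make this assumption unnecessary, and show that most designs do. For a typical realization $X$ of an $n\times p$ sub-Gaussian matrix, the bound $\mathbb E|X^\top e|_\infty^2\le Cn\log(np)\,\mathbb Ee_0^2$ holds simultaneously for all strictly stationary sequences $(e_i)$. Consequently, for a typical Gaussian design with $p\ge n$, the minimax risk of sparse regression over all stationary errors of bounded second moment has the same order as for i.i.d. Gaussian errors. Every bounded design with centered columns satisfies the same inequality, up to a factor $(\log n)^3$, after its rows are reordered. In its original order it may admit no consistent estimator. Strict stationarity is essential, since the inequality fails for uncorrelated errors. The main tool is a union bound along a tree, evaluated by a transportation coupling.

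**Keywords and phrases:** Deterministic design, Lasso, minimax risk, Nagaev inequality, run order, stationary process, transference, transportation inequality.

## 1. Introduction

The theory of sparse regression has been carried over in recent years from independent observations to time series. We study the model

$$y_i=\mathbf x_i^\top\boldsymbol\beta+e_i,\quad 1\le i\le n,\tag{1.1}$$

or $Y=X\boldsymbol\beta+e$, where $X$ is an $n\times p$ matrix and $\boldsymbol\beta$ has at most $s$ non-zero entries. The Lasso estimate $\hat{\boldsymbol\beta}$ minimizes

$$n^{-1}|Y-X\mathbf b|_2^2+\lambda|\mathbf b|_1.\tag{1.2}$$

Its analysis rests on a bound for $|X^\top e|_\infty$. For i.i.d. Gaussian errors and columns of length $\sqrt n$, this quantity is at most of order $\sqrt{n\log p}$, which leads to the rate $s\log p/n$; see [5].

Wu and Wu [26] treated deterministic designs with stationary errors. Assuming a finite $q$th moment, $q>2$, and polynomial decay of the functional dependence measure, they proved a Nagaev inequality for each coordinate of $X^\top e$. For a design with entries $\pm1$, their Theorem 5 gives consistency only if $p=o(n^{q-1})$, and the range shrinks when the decay is slow. Jirak and Wu [13, Lemma 8.2] recently refined the inequality by retaining the positions of the weights. Random designs are studied in [1, 2, 7, 11], and long memory errors in [14]. All these results restrict the dependence of the errors.

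In [26, Theorem 5] the design enters through its Gram matrix and the sum of the $q$th absolute powers of its entries. Neither changes when the rows are permuted. The rows, however, are indexed by time, and a stationary process cannot favor one moment over another. This suggests a question: *is there a fixed design for which stationarity of the errors is enough?* To make it quantitative, define

$$\Lambda(X)=\sup\big\{\,\big\||X^\top e|_\infty\big\|_2:\ (e_i)_{i\in\mathbb Z}\text{ strictly stationary},\ \mathbb Ee_0^2\le1\big\}.\tag{1.3}$$

The errors may have long memory, periodic components or infinite third moment, and they need not be ergodic or centered. If the columns have length $\sqrt n$, then $\sqrt n\le\Lambda(X)\le n$.

We obtain three results.

(i) A typical sub-Gaussian design has $\Lambda(X)\le C\sqrt{n\log(np)}$. For Gaussian designs with $\log p/\log n\to\infty$ we even have $\Lambda(X)\sim\sqrt{2n\log p}$, the value given by i.i.d. Gaussian errors.

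(ii) For every bounded design with centered columns, most orders of the rows give the bound in (i) up to a factor $(\log n)^{3/2}$.

(iii) For a typical Gaussian design with $p\ge n$, the minimax risk over all stationary errors with $\mathbb Ee_0^2\le\sigma^2$ has order $\sigma^2s\log(p/s)/n$. We also bound from above and below its dependence on the confidence level.

The order of the quantifiers matters. If the law of $e$ is fixed first and a Gaussian $X$ is then drawn independently, the rate $\sqrt{n\log p}$ follows at once by conditioning on $e$. That argument gives no information on the minimax risk of any fixed design, because the exceptional set of designs depends on the error law. Here one design serves for all laws, including those chosen with knowledge of $X$. No calculation with covariances alone can show this, since the bound is false for uncorrelated errors (Remark 2).

The closest earlier result concerns $p=1$. In that case $\Lambda(X)$ is the supremum norm of a trigonometric polynomial, and the bound $\sqrt{n\log n}$ is the theorem of Salem and Zygmund [21]. Its use to produce weights that are good for all stationary processes is classical in ergodic theory; see [8]. Summing over columns gives only $\sqrt{np\log n}$, which exceeds the trivial bound when $p\ge n$. Designs and run orders that resist serial correlation have been studied for a fixed number of parameters under models for the correlation [4, 10]. We have not found a treatment of (1.3) in high dimensions.

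We do not know whether the extra factor in (ii) is needed. Our good designs and orders come from a single random draw, and we have no explicit construction.

Section 2 contains the probability inequalities. Section 3 applies them to typical designs, and Section 4 to prescribed ones.

Throughout, $n,p\ge2$ and *stationary* means strictly stationary. The rows of $X=(x_{ij})$ are $\mathbf x_i^\top$ and its columns are $X_j$. We write $|\cdot|_q$ for entrywise norms, $|||\cdot|||_q$ for operator norms and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. The class $\mathcal S_q(\sigma)$ consists of the stationary sequences with $\|e_0\|_q\le\sigma$. In statements about the errors, $X$ is held fixed. The vector $Z$ is standard Gaussian, and $C,c$ are positive absolute constants whose values may change.

## 2. Probability inequalities under stationarity

For a seminorm $\phi$ on $\mathbb R^p$, define $\Lambda_\phi(X)$ by (1.3) with $\phi$ in place of $|\cdot|_\infty$. It is a seminorm in $X$. For a real sequence $f$ put

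$$T_tf=\sum_{i=1}^n\mathbf x_if_{i+t},\quad t\in\mathbb Z.$$

### 2.1. Reduction to a convolution inequality

Let $m\ge1$ and $N=n+m-1$. For any convex function $\phi\ge0$ define

$$\Gamma(X)=\sup_{f\in\mathbb R^N,\ |f|_2\le1}\Big(\frac1m\sum_{t=0}^{m-1}\phi(T_tf)^2\Big)^{1/2}.\tag{2.1}$$

This is a convex function of $X$. The upper bounds in the next proposition are an instance of Calderón's transference principle [6].

**Proposition 1.** *For a seminorm $\phi$ we have $\Lambda_\phi(X)\le\sqrt N\,\Gamma(X)$ and*

$$\Lambda_\phi(X)^2=\sup_{f\in\ell^2(\mathbb Z),\ |f|_2\le1}\ \sum_{t\in\mathbb Z}\phi(T_tf)^2.\tag{2.2}$$

*The value of $\Lambda_\phi(X)$ is unchanged if the errors are restricted to finite moving averages of bounded symmetric i.i.d. variables.*

*Proof of Proposition 1.* By stationarity and homogeneity,

$$\mathbb E\phi(X^\top e)^2=\mathbb E\,\frac1m\sum_{t=0}^{m-1}\phi(T_te)^2\le\Gamma(X)^2\,\mathbb E\sum_{i=1}^Ne_i^2=N\Gamma(X)^2\,\mathbb Ee_0^2.$$

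Letting $m\to\infty$ gives the upper bound in (2.2).

Conversely, let $f$ have finite support and $|f|_2=1$. Take i.i.d. $\xi_t\in\{0,\pm1\}$ with $\mathbb P(\xi_t=1)=\mathbb P(\xi_t=-1)=\theta/2$, and set $e_i=\theta^{-1/2}\sum_tf_{i+t}\xi_t$. Then $\mathbb Ee_0^2=1$ and $X^\top e=\theta^{-1/2}\sum_t\xi_tT_tf$. Suppose that $k$ of the vectors $T_tf$ are non-zero. Restricting to the event that exactly one of the corresponding $\xi_t$ is non-zero gives

$$\mathbb E\phi(X^\top e)^2\ge(1-\theta)^{k-1}\sum_t\phi(T_tf)^2.$$

Let $\theta\to0$ and use the density of finitely supported sequences. □

**Example 1** (A cyclic design). Let $n=p$ be an odd prime, $\chi$ the Legendre symbol modulo $n$, and $x_{ij}=\chi(i+j)$. This is the matrix behind the quadratic residue designs of Plackett and Burman [17]. Its columns are centered and $X^\top X=nI-\mathbf 1\mathbf 1^\top$. If $J$ is uniform on $\{1,\ldots,n\}$, then $e_i=\chi(i+J)$ is stationary, centered and bounded by 1, and $|X^\top e|_\infty=n-1$. So a nearly orthogonal design can have $\Lambda(X)\ge n-1$. □

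**Remark 1.** Formula (2.2) gives a bound that can be computed from the design. Set $\mathbf x_i=0$ outside $1\le i\le n$. For any choice of indices $j(t)$, apply Schur's test to the Gram matrix of the sequences $(x_{k-t,j(t)})_{k\in\mathbb Z}$, $t\in\mathbb Z$. This yields

$$\Lambda(X)^2\le\sum_{|h|<n}\Big|\sum_i\mathbf x_i\mathbf x_{i+h}^\top\Big|_\infty.$$

For independent signs, Hoeffding's inequality turns this into $\Lambda(X)=O_{\mathbb P}(n^{3/4}\log^{1/4}(np))$. Theorem 1 reduces the exponent $3/4$ to $1/2$. □

### 2.2. Inequalities for sub-Gaussian designs

Let $G$ be an $n\times p$ matrix with i.i.d. $N(0,1)$ entries. We call a random matrix $X$ *$K$-sub-Gaussian* if $\mathbb E\Phi(X)\le\mathbb E\Phi(KG)$ for all convex $\Phi$. By Jensen's inequality, independent signs qualify with $K=\sqrt{\pi/2}$.

More generally, van Handel [24, Theorem 1.1] shows that $X$ is $CK$-sub-Gaussian whenever it is centered and $\mathbb P(|\sum_{i,j}v_{ij}x_{ij}|>Kx)\le2\exp(-x^2/2)$ for all $|v|_2=1$ and $x\ge0$. This covers the linear processes $\mathbf x_i=\sum_lA_l\varepsilon_{i-l}$ of [26, Example 3] when the innovations are sub-Gaussian and $\sum_l|||A_l|||_2$ is bounded.

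**Theorem 1.** *Let $X$ be $K$-sub-Gaussian and $u>0$.*

*(i) (Comparison with Gaussian errors) Let $\phi$ be a seminorm with $\phi(z)\le|z|_2$, and let $0<\eta\le1$. With probability at least $1-\exp(-u)$,*

$$\Lambda_\phi(X)\le K\sqrt n\left[(1+\eta)\|\phi(Z)\|_2+C\sqrt{\frac{\log(n/\eta)+u}{\eta}}\right].\tag{2.3}$$

*In particular, $\Lambda(X)\le CK\sqrt{n\log(np)}$ with probability at least $1-1/(np)$.*

*(ii) (Nagaev-type inequality) With probability at least $1-\exp(-u)$, the matrix $X$ is such that every stationary sequence with finite second moment satisfies*

$$\mathbb E\sum_{j=1}^p\Big(|X_j^\top e|-5K\bar\sigma\sqrt{n\log p}\Big)_+^2\le CK^2n(\log n+u)\|e_0\|_2^2,\tag{2.4}$$

*where $\bar\sigma^2=(3n)^{-1}\sum_{i=1-n}^{2n}e_i^2$. For such $X$, all $q\ge2$ and all $x>0$,*

$$\mathbb P(|X^\top e|_\infty\ge x)\le\left(\frac{10K\|e_0\|_q\sqrt{n\log p}}{x}\right)^q+\frac{CK^2n(\log n+u)\|e_0\|_2^2}{x^2}.\tag{2.5}$$

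The right side of (2.4) does not involve $p$. Thus $X^\top e$ is the sum of a vector whose coordinates have Gaussian size and a remainder whose Euclidean length is controlled independently of the dimension.

We prove the theorem in the frequency domain. Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors in $\mathbb C^p$, meaning that their real and imaginary parts are independent $N(0,I_p)$ vectors. Put $\zeta=\exp(2\pi\sqrt{-1}/N)$. For $z\in(\mathbb C^p)^N$ and $a\in\mathbb C^N$ write $a\cdot z=(a_1z_1,\ldots,a_Nz_N)$ and

$$W_t(z)=\operatorname{Re}\sum_{\omega=1}^Nz_\omega\zeta^{\omega t},\qquad F(z)=\Big(\frac1m\sum_{t=0}^{m-1}\phi(W_t(z))^2\Big)^{1/2}.$$

**Lemma 1.** *Let $\phi\ge0$ be convex and 1-Lipschitz for $|\cdot|_2$. Let $0<\epsilon\le1$ and $\rho=1+\epsilon$. There is a number $0<\ell_0\le C\log(N/\epsilon)$ such that, for every $u>0$, with probability at least $1-\exp(-u)$,*

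$$F^*:=\sup_{|a|_2\le1}F(a\cdot g)\le\|\phi(\rho Z)\|_2+4\sqrt{(N/m)(\ell_0+u)}.$$

The maximizing $a$ depends on all of $g$. We shall compare it with a vector whose coefficients are chosen block by block, each block before its Gaussian vectors are seen. For such a vector, $W_t$ is a sum of conditionally Gaussian martingale differences.

The comparison uses successive couplings in the manner of Marton [16], together with the following case of Talagrand's transportation inequality [22]. If $\gamma$ is a standard Gaussian measure on a Euclidean space and $\gamma(A)>0$, then an optimal coupling $(y,y')$ of $\gamma(\cdot\mid A)$ and $\gamma$ satisfies

$$\mathbb E|y-y'|_2^2\le2\log(1/\gamma(A)).\tag{2.6}$$

*Proof of Lemma 1.* By Parseval's identity, $F$ is $\sqrt{N/m}$-Lipschitz. It is also convex.

*Step 1: a finite tree.* Consider the lattice of mesh $\epsilon/\sqrt{2N}$ in $\mathbb C^N=\mathbb R^{2N}$, and let $\mathcal A$ consist of its points with $|a|_2\le\rho$. Lattice cells have diameter $\epsilon$, so the convex hull of $\mathcal A$ contains the unit ball. Hence $F^*\le\max_{a\in\mathcal A}F(a\cdot g)$. A coordinate of $a\in\mathcal A$ takes at most $H=(1+4\sqrt{2N}/\epsilon)^2$ values.

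For $a\in\mathcal A$, list the pairs $(\omega,a_\omega)$ by decreasing $|a_\omega|$, breaking ties by $\omega$. Cut the list into blocks numbered $k=0,\ldots,k_*=\lfloor\log_2N\rfloor$, where block $k$ occupies positions $2^k$ to $\min(2^{k+1}-1,N)$. Let $\mu_k$ be the largest modulus in block $k$. For $k\ge1$, each position in $(2^{k-1},2^k]$ carries a modulus of at least $\mu_k$. Therefore

$$\sum_k2^k\mu_k^2\le2|a|_2^2\le8.\tag{2.7}$$

A *node of level $k$* is the list of blocks $0,\ldots,k$ of some $a\in\mathcal A$. With the empty list as root, the nodes form a tree whose leaves are the elements of $\mathcal A$. Level $k$ has at most $(NH)^{2^{k+1}}$ nodes. Put

$$\ell_0=2\log(NH)+1,\qquad\ell=\ell_0+u,\qquad\alpha_k=\exp(-2^k\ell).$$

*Step 2: a union bound.* To each node $b$ we attach a function $V_b$ of the vectors $y_\omega\in\mathbb C^p$ whose indices are listed in $b$. For a leaf $a$, let $V_a(y)=F(a\cdot y)$.

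Suppose $V_b$ is defined for a node $b$ of level $k$. Write its argument as $(y,z)$, where $z$ belongs to block $k$ and $y$ to the earlier blocks. Let $\gamma$ be the standard Gaussian measure in $z$ and set

$$Q_b(y)=\min\{v:\gamma(V_b(y,\cdot)>v)\le\alpha_k\}.$$

Then

$$\gamma\big(V_b(y,\cdot)>Q_b(y)\big)\le\alpha_k\le\gamma\big(V_b(y,\cdot)\ge Q_b(y)\big).\tag{2.8}$$

For a node $b'$ that is not a leaf, define $V_{b'}=\max Q_b$, the maximum being over the children $b$ of $b'$. Quantiles and finite maxima preserve Lipschitz continuity, so all these functions are continuous. At the root we obtain a non-random number $V_\emptyset$.

Distinct blocks of a node have disjoint indices. By (2.8), the probability that $V_b(g)>Q_b(g)$ for some node $b$ is thus at most

$$\sum_{k\ge0}(NH)^{2^{k+1}}\alpha_k=\sum_{k\ge0}\exp(-2^k(1+u))\le\exp(-u).$$

Outside this event, the values $V_b(g)$ do not decrease as we pass from a leaf to the root. Hence $F^*\le V_\emptyset$, and it remains to bound this number.

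*Step 3: a coupling.* On a new probability space we construct a random path from the root to a leaf, together with two families $(y_\omega)$ and $(y'_\omega)$.

Suppose the path has reached the node $b'$ of level $k-1$, and the vectors $y$ drawn so far satisfy $V_{b'}(y)\ge V_\emptyset$. Move to the first child $b$, in a fixed enumeration, for which $Q_b(y)=V_{b'}(y)$. By (2.8), the set $A=\{z:V_b(y,z)\ge Q_b(y)\}$ has $\gamma(A)\ge\alpha_k$. Conditionally on the past, draw the new blocks $(y^{(k)},y'^{(k)})$ from an optimal coupling of $\gamma(\cdot\mid A)$ and $\gamma$. Optimal couplings can be chosen measurably [25, Corollary 5.22]. Then $V_b(y,y^{(k)})\ge V_\emptyset$, and the construction continues.

The path ends at a random $a\in\mathcal A$ with $F(a\cdot y)\ge V_\emptyset$. Block $k$ of $a$, and hence $\mu_k$, is determined before $(y^{(k)},y'^{(k)})$ is drawn. By (2.6) and (2.7),

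$$\mathbb E|a\cdot y-a\cdot y'|_2^2\le\sum_k\mathbb E\big[\mu_k^2|y^{(k)}-y'^{(k)}|_2^2\big]\le2\ell\,\mathbb E\sum_k2^k\mu_k^2\le16\ell.$$

Consequently

$$V_\emptyset\le\mathbb EF(a\cdot y')+4\sqrt{(N/m)\ell}.\tag{2.9}$$

*Step 4: the Gaussian term.* Fix $t$ and write $W_t(a\cdot y')=\sum_{k\le k_*}D_k$, where $D_k$ is the contribution of block $k$. Given the past, $y'^{(k)}$ is standard Gaussian. So $D_k$ is conditionally $N(0,v_kI_p)$, where $v_k$ is the sum of $|a_\omega|^2$ over block $k$ and is determined by the past.

Append $v_{k_*+1}=\rho^2-|a|_2^2$ and $D_{k_*+1}=v_{k_*+1}^{1/2}Z$, with $Z$ independent of everything else. For $\theta\in\mathbb R^p$, the sequence

$$\exp\sum_{k\le l}\big(\sqrt{-1}\,\theta^\top D_k+v_k|\theta|_2^2/2\big),\quad 0\le l\le k_*+1,$$

is a bounded martingale with mean 1. The $v_k$ now add up to the constant $\rho^2$, so $\sum_{k\le k_*+1}D_k$ has the law of $\rho Z$. Jensen's inequality, applied to the appended term, gives $\mathbb E\phi(W_t(a\cdot y'))^2\le\mathbb E\phi(\rho Z)^2$. Hence $\mathbb EF(a\cdot y')\le\|\phi(\rho Z)\|_2$, and (2.9) completes the proof. □

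*Proof of Theorem 1.* By scaling, assume $K=1$. Let $\phi$ be as in Lemma 1 and put $w=\|\phi(\rho Z)\|_2$. We first show that, with probability at least $1-\exp(-u)$,

$$\Gamma(X)\le w+C\sqrt{(N/m)(\log(N/\epsilon)+u)}.\tag{2.10}$$

Take independent standard Gaussian vectors $\tilde g_1,\ldots,\tilde g_N$ in $\mathbb C^p$, and let $G$ have rows $\operatorname{Re}\tilde g_1,\ldots,\operatorname{Re}\tilde g_n$. By unitary invariance, the vectors $g_\omega=N^{-1/2}\sum_k\tilde g_k\zeta^{\omega k}$ are again independent and standard Gaussian. Extend $f\in\mathbb R^N$ periodically and write $f_k=N^{-1/2}\sum_\omega a_\omega\zeta^{\omega k}$, so that $|a|_2=|f|_2$. Then

$$W_t(a\cdot g)=\sum_{k=1}^N(\operatorname{Re}\tilde g_k)f_{k+t}.$$

For $0\le t<m$, its conditional expectation given $G$ is $T_tf$, computed with the design $G$. Thus $\Gamma(G)\le\mathbb E(F^*\mid G)$ by convexity.

The function $\psi(x)=\exp\{m(x-w)_+^2/(32N)\}$ is convex and nondecreasing. Integrating the tail bound of Lemma 1 gives $\mathbb E\psi(F^*)\le2\exp(\ell_0/2)$. Hence

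$$\mathbb E\psi(\Gamma(X))\le\mathbb E\psi(\Gamma(G))\le\mathbb E\psi(F^*)\le2\exp(\ell_0/2),$$

and Markov's inequality gives (2.10). We also record that

$$\mathbb E\sum_{j=1}^p\big(|Z_j|-\sqrt{2\log p}\big)_+^2\le p\int_0^\infty2v\exp(-\log p-v^2/2)\,dv=2.\tag{2.11}$$

(i) Take $m=\lceil\eta n/2\rceil$ and $\epsilon=\eta/2$. Then $N\le(1+\eta/2)n$, $N/m\le3/\eta$ and $\rho\sqrt{N/n}\le1+\eta$. So (2.3) follows from (2.10) and Proposition 1. For the last assertion, (2.11) gives $\||Z|_\infty\|_2\le\sqrt{2\log p}+\sqrt2$.

(ii) Take $m=n$, $\epsilon=1$, $\tau=\sqrt{8\log p}$ and $\phi(z)=(\sum_j(|z_j|-\tau)_+^2)^{1/2}$. This is the distance from $z$ to a cube, so it is convex and 1-Lipschitz. By (2.11), $w^2\le8$. On the event (2.10) we therefore have $\Gamma(X)^2\le C(\log n+u)$.

Fix such an $X$ and a stationary $e$. Let $R^2=\sum_{i=1}^Ne_i^2$ and $R_t^2=\sum_{i=t+1-n}^{t+2n}e_i^2$, so that $R_t\ge R$ for $0\le t<n$. Applying (2.1) to $f=(e_1,\ldots,e_N)/R$ gives

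$$\frac1n\sum_{t=0}^{n-1}\sum_{j=1}^p\big(|(T_te)_j|-\tau R_t\big)_+^2\le\Gamma(X)^2R^2,$$

which also holds when $R=0$. By stationarity the $n$ terms on the left have the same expectation. Since $\tau R_0\le5\bar\sigma\sqrt{n\log p}$ and $\mathbb ER^2\le2n\|e_0\|_2^2$, we obtain (2.4).

Finally, if $|X^\top e|_\infty\ge x$, then either $5\bar\sigma\sqrt{n\log p}\ge x/2$ or the sum in (2.4) is at least $x^2/4$. As $\|\bar\sigma\|_q\le\|e_0\|_q$, Markov's inequality gives (2.5). □

**Remark 2.** Second order stationarity does not suffice. Let $v=|||X|||_2^2/p$ and $e=\xi X_J+W$, where $\xi$ is a random sign, $J$ is uniform on $\{1,\ldots,p\}$, and $W\sim N(0,vI_n-XX^\top/p)$, all independent. Then $e$ is centered with covariance matrix $vI_n$. Yet Jensen's inequality gives $\mathbb E|X^\top e|_\infty\ge|X|_2^2/p$. For a typical Gaussian design with $p\ge n$ we have $v\le9$ and $|X|_2^2/p\ge n/2$. □

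**Remark 3.** Both terms in (2.3) are needed for $X=G$ and $\phi=|\cdot|_\infty$. A sinusoid with uniform random phase shows that $\Lambda(G)$ dominates $|\sum_kx_{k1}\exp(\sqrt{-1}k\vartheta)|$ for every $\vartheta$. The maximum over the Fourier frequencies has order $\sqrt{n\log n}$.

Next, i.i.d. Gaussian errors give $\mathbb E\Lambda(G)^2\ge n\mathbb E|Z|_\infty^2$. If $\log p/\log n\to\infty$, then $U=\Lambda(G)^2/(2n\log p)$ therefore satisfies $\liminf\mathbb EU\ge1$. Integrating (2.3) and letting $\eta\to0$ gives $\mathbb E(U-1)_+\to0$. Hence $\mathbb E|U-1|\to0$. □

**Remark 4.** Collinearity does not affect the bound. For i.i.d. $N(0,\Sigma)$ rows, with $\Sigma$ any correlation matrix, apply (2.3) to $G$ and $\phi(z)=|\Sigma^{1/2}z|_\infty$.

When $p$ is small, replication removes the term $\log n$. Let $X^\circ$ be a $p\times p$ sign matrix with $\Lambda(X^\circ)\le C\sqrt{p\log p}$. Form $X$, with $n=kp$ rows, by stacking $r_0X^\circ,\ldots,r_{k-1}X^\circ$. Here $(r_l)$ are the Rudin–Shapiro signs, for which $|\sum_{l<k}r_lz^l|\le5\sqrt k$ on $|z|=1$; see [20]. Then $X^\top e=X^{\circ\top}\tilde e$, where $\tilde e_i=\sum_{l<k}r_le_{i+lp}$ is stationary. The spectral representation gives $\|\tilde e_0\|_2\le5\sqrt k\|e_0\|_2$, so $\Lambda(X)\le C\sqrt{n\log p}$. □

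### 2.3. Reordering the rows

Suppose now that the design points are prescribed and only their order may be chosen. For a permutation $\Pi$, let $X^\Pi$ have rows $\mathbf x_{\Pi(1)},\ldots,\mathbf x_{\Pi(n)}$. Constant errors give $\Lambda(X^\Pi)\ge|\sum_i\mathbf x_i|_\infty$ for every order. We therefore assume centered columns, as is usual when an intercept is fitted.

**Theorem 2.** *Let $X$ be deterministic with $\sum_i\mathbf x_i=0$, and let $\Pi$ be a uniform random permutation. Then*

$$\mathbb E\Lambda(X^\Pi)\le C|X|_\infty\sqrt{n\log(np)}\,(\log n)^{3/2}.\tag{2.12}$$

We use two known inequalities, in which $\xi=(\xi_i)$ is a vector of independent signs. Let $\mathcal V$ be a set of matrices with Frobenius norms at most $d$, and let $\mathcal N(v)$ be its covering number at radius $v$ in $|||\cdot|||_2$. Krahmer, Mendelson and Rauhut [15, Theorem 3.5(a) and (2.1)] proved that

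$$\mathbb E\sup_{V\in\mathcal V}|V\xi|_2\le Cd+C\int_0^d\sqrt{\log\mathcal N(v)}\,dv.\tag{2.13}$$

For fixed $d_1\times d_2$ matrices $B_l$, it follows from [23, Theorem 4.1.1] that

$$\mathbb E\,\Big|\Big|\Big|\sum_l\xi_lB_l\Big|\Big|\Big|_2\le\Big(2\log(d_1+d_2)\sum_l|||B_l|||_2^2\Big)^{1/2}.\tag{2.14}$$

The proof begins with a variant of Hoeffding's comparison of sampling with and without replacement [12]. The covering numbers are then estimated by Maurey's empirical method, as in [15, 19].

*Proof of Theorem 2.* Assume $|X|_\infty=1$. Independently of $\Pi$, partition $\{1,\ldots,n\}$ according to the ties in an i.i.d. uniform sample of size $n$ from $\{1,\ldots,n\}$. Choose a uniform representative in each class, and let $r(i)$ represent the class of $i$.

The variables $U_i=\Pi(r(i))$ assign uniformly chosen distinct values to the classes, so they are i.i.d. uniform. By symmetry, $\theta=\mathbb P(r(i)=i)$ is the expected number of classes divided by $n$, that is, $1-(1-1/n)^n$. The other values of $r(i)$ are equally likely. Since the rows sum to zero,

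$$\mathbb E(\mathbf x_{U_i}\mid\Pi)=\Big(\theta-\frac{1-\theta}{n-1}\Big)\mathbf x_{\Pi(i)}=\big(1-(1-1/n)^{n-1}\big)\mathbf x_{\Pi(i)}.$$

The last coefficient is at least $1/2$. Let $X^U$ have rows $\mathbf x_{U_i}$. Jensen's inequality and symmetrization give

$$\mathbb E\Lambda(X^\Pi)\le2\,\mathbb E\Lambda(X^U)\le4\,\mathbb E\Lambda(\operatorname{diag}(\xi)X^U).$$

It thus suffices to bound $\mathbb E\Lambda(\operatorname{diag}(\xi)M)$ for a fixed $n\times p$ matrix $M$ with $|M|_\infty\le1$.

For $0\le t<n$ and $j\le p$, let $A_{tj}$ be the $(2n-1)\times n$ matrix with entries $M_{ij}$ in positions $(i+t,i)$, $1\le i\le n$, and zeros elsewhere. Then $|||A_{tj}|||_2\le1$. For the design $\operatorname{diag}(\xi)M$ we have $(T_tf)_j=f^\top A_{tj}\xi$. Proposition 1 with $m=n$, followed by duality in $t$ and in $f$, gives

$$\Lambda(\operatorname{diag}(\xi)M)\le\sqrt2\sup_{V\in\mathcal V}|V\xi|_2,\qquad\mathcal V=\Big\{\sum_{t=0}^{n-1}h_tA_{t,j(t)}:\ |h|_2\le1,\ 1\le j(t)\le p\Big\}.$$

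Different values of $t$ occupy different diagonals, so we may take $d=\sqrt n$ in (2.13).

For each of the $p^n$ maps $j(\cdot)$, the map $h\mapsto V$ is $\sqrt n$-Lipschitz. The volume bound for the Euclidean ball yields

$$\log\mathcal N(v)\le n\log\big(p(1+4\sqrt n/v)\big).\tag{2.15}$$

Since $|h|_1\le\sqrt n$, each $V\in\mathcal V$ is also the mean of a random matrix with values in $\{0\}\cup\{\pm\sqrt nA_{tj}\}$. By symmetrization and (2.14), the average of $k$ independent copies lies at expected distance at most $2\sqrt{2n\log(3n)/k}$ from $V$. There are at most $(2np+1)^k$ such averages. Hence

$$\log\mathcal N(v)\le Cv^{-2}n\log n\,\log(np),\quad0<v\le\sqrt n.\tag{2.16}$$

Insert (2.15) in (2.13) for $v\le1$, and (2.16) for $1<v\le\sqrt n$. This gives (2.12). □

## 3. Estimation with a typical design

In this section $X$ is one realization of a matrix with i.i.d. $N(0,1)$ entries, and $p\ge n$. All conclusions hold on events that involve $X$ alone. They therefore also cover random designs whose errors depend on the covariates, provided the stated assumptions on the errors hold conditionally on $X$.

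We need three known facts. First, if $s\le p/2$ and $s\log(p/s)\le cn$, then with probability at least $1-C\exp(-cn)$,

$$n|h|_2^2/2\le|Xh|_2^2\le2n|h|_2^2\quad\text{whenever }|h|_0\le2s;\tag{3.1}$$

see [9, Chapter 9]. Second, with the same probability [18, Theorem 1],

$$|h|_2\le4|Xh|_2/\sqrt n+36\sqrt{n^{-1}\log p}\,|h|_1\quad\text{for all }h\in\mathbb R^p.\tag{3.2}$$

Third, suppose that (3.1) holds, $s\le p/2$, and the errors are i.i.d. $N(0,\sigma^2)$. Then every estimator $\tilde{\boldsymbol\beta}$ satisfies [3, Theorem 7.1]

$$\sup_{|\boldsymbol\beta|_0\le s}\mathbb P\big(|\tilde{\boldsymbol\beta}-\boldsymbol\beta|_2^2\ge c\sigma^2s\log(p/s)/n\big)>c_0,\tag{3.3}$$

where $c_0>0$ is absolute.

**Theorem 3** (Minimax risk). *Let $1\le s\le p/2$ and $s\log(p/s)\le cn$. With probability at least $1-C/n$, the design satisfies*

$$c\sigma^2\frac{s\log(p/s)}n\le\inf_{\tilde{\boldsymbol\beta}}\ \sup_{|\boldsymbol\beta|_0\le s}\ \sup_{e\in\mathcal S_2(\sigma)}\mathbb E|\tilde{\boldsymbol\beta}-\boldsymbol\beta|_2^2\le C\sigma^2\frac{s\log(p/s)}n.$$

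*Proof of Theorem 3.* The lower bound follows from (3.3). For the upper bound, let $\tilde{\boldsymbol\beta}$ minimize $|Y-X\mathbf b|_2$ over $|\mathbf b|_0\le s$. Put $h=\tilde{\boldsymbol\beta}-\boldsymbol\beta$ and $\phi(z)=\max_{|J|=2s}|z_J|_2$. Then

$$|Xh|_2^2\le2e^\top Xh\le2\phi(X^\top e)|h|_2,$$

so (3.1) gives $\mathbb E|h|_2^2\le16\sigma^2\Lambda_\phi(X)^2/n^2$.

From $\mathbb E\exp(\phi(Z)^2/4)\le\binom p{2s}2^s$ we get $\|\phi(Z)\|_2^2\le Cs\log(p/s)$. Also $\log n\le\log p\le Cs\log(p/s)$. Now apply (2.3) with $\eta=1$ and $u=\log n$. □

Tails and dependence leave the order of the risk unchanged, but they do affect the confidence level. The next theorem describes this effect.

**Theorem 4.** *Let $2\le q<\infty$, $s\ge1$ and $s\log p\le cn$. There are constants $c_q,C_q>0$ depending only on $q$, and an absolute constant $A$, such that with probability at least $1-C_q/n$ the design has the following properties for all $\sigma>0$ and $n^{-1}\log n\le\delta\le c$.*

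*(i) (Upper bound) Let $\lambda=A\sigma\delta^{-1/q}\sqrt{n^{-1}\log p}$. For all $|\boldsymbol\beta|_0\le s$ and $e\in\mathcal S_q(\sigma)$, with probability at least $1-\delta$ the Lasso satisfies*

$$|\hat{\boldsymbol\beta}-\boldsymbol\beta|_2^2+\frac1n|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2\le\frac{C\sigma^2}n\left(\frac{s\log p}{\delta^{2/q}}+\frac{\log n}\delta\right).\tag{3.4}$$

*(ii) (Lower bound) For every estimator $\tilde{\boldsymbol\beta}$ there are $\boldsymbol\beta$ with $|\boldsymbol\beta|_0\le s$ and a centered $e\in\mathcal S_q(\sigma)$ such that, with probability at least $\delta$,*

$$|\tilde{\boldsymbol\beta}-\boldsymbol\beta|_2^2\ge\frac{c_q\sigma^2}n\left(\frac{s\log(p/s)}{\delta^{2/q}}+\frac1\delta\right).\tag{3.5}$$

*Proof of Theorem 4.* We work on the event where (3.1), (3.2) and (2.4) with $u=\log n$ hold, and where $|X_1|_q^q\le C_qn$. By Chebyshev's inequality, the last condition fails with probability at most $C_q/n$.

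(i) Put $\nu=\sqrt{n^{-1}\log p}$, $a=5\bar\sigma\nu$ and $b^2=\sum_j(|X_j^\top e|/n-a)_+^2$. Then $n^{-1}e^\top Xh\le a|h|_1+b|h|_2$ for every $h$. By (2.4) and Markov's inequality, with probability at least $1-\delta$,

$$\bar\sigma\le\sigma(2/\delta)^{1/q},\qquad b^2\le\frac{C\sigma^2\log n}{n\delta}\le C\sigma^2.$$

On this event $2a+72b\nu\le\lambda/2$, provided $A$ is large enough.

Let $h=\hat{\boldsymbol\beta}-\boldsymbol\beta$ and $D=|Xh|_2/\sqrt n$, and let $J$ be the support of $\boldsymbol\beta$. Minimality in (1.2) gives

$$D^2\le2a|h|_1+2b|h|_2+\lambda(2|h_J|_1-|h|_1).$$

By (3.2), this implies $D^2+\lambda|h|_1/2\le8bD+2\lambda\sqrt s|h|_2$. Choose $c$ so that $288\nu\sqrt s\le1$. A second use of (3.2) then yields

$$D^2+\lambda|h|_1/4\le8(b+\lambda\sqrt s)D.$$

Hence $D\le8(b+\lambda\sqrt s)$ and $|h|_1\le256(b+\lambda\sqrt s)^2/\lambda$. Since $\nu(b+\lambda\sqrt s)\le\lambda$, inequality (3.2) also gives $|h|_2\le C(b+\lambda\sqrt s)$. This proves (3.4).

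(ii) It suffices to obtain each term of (3.5) separately. For the first, let $\theta=\delta/c_0$. Multiply an i.i.d. centered Gaussian sequence with $\mathcal L^q$ norm $\sigma\theta^{-1/q}$ by a single independent Bernoulli$(\theta)$ variable. The product lies in $\mathcal S_q(\sigma)$. Apply (3.3) conditionally on the Bernoulli variable being 1.

For the second term, let $\theta=4\delta\le1/2$ and take $\xi_t$ as in the proof of Proposition 1. Extend the first column by zeros and set

$$e_i=\Delta\sum_tx_{i+t,1}\xi_t.$$

Since $\theta n\ge1$, Rosenthal's inequality gives

$$\|e_0\|_q\le C_q\Delta\big(\theta^{1/2}|X_1|_2+\theta^{1/q}|X_1|_q\big)\le C_q'\Delta\sqrt{\theta n}.$$

So $e\in\mathcal S_q(\sigma)$ for $\Delta=\sigma/(C_q'\sqrt{\theta n})$.

Given $(\xi_t)_{t\ne0}$, the same response vector arises from $\boldsymbol\beta=0$ with $\xi_0=1$ and from $\boldsymbol\beta=(\Delta,0,\ldots,0)^\top$ with $\xi_0=0$. Both values of $\xi_0$ have probability at least $\theta/2$. Under one of the two parameters, the error of $\tilde{\boldsymbol\beta}$ is therefore at least $\Delta/2$ with probability at least $\theta/4=\delta$. □

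For $q=2$ and $s\le\sqrt p$, the bounds (3.4) and (3.5) agree up to constants in $n,p,s$ and $\delta$. For $q>2$, a factor $\log n$ separates their second terms. The term $1/(n\delta)$ is produced by a finite moving average, and it persists however large $q$ is.

## 4. Lasso estimators with a prescribed design

We return to the deterministic setting of [26, Section 4]. Write $\Psi=X^\top X/n$ and $\lambda=2r$, and let $e\in\mathcal S_2(\sigma)$. The definition of $\Lambda$ gives, for $A>1$,

$$\mathbb P\big(|X^\top e|_\infty\le A\sigma\Lambda(X)\big)\ge1-A^{-2}.\tag{4.1}$$

The arguments on this event are standard. We include them to show that $\Lambda(X)$ replaces the dependence conditions entirely.

### 4.1. Convergence rate

Assume the restricted eigenvalue condition of [5]: for some $\kappa>0$,

$$|Xh|_2\ge\kappa\sqrt n|h_J|_2\quad\text{whenever }|J|\le s\text{ and }|h_{J^c}|_1\le3|h_J|_1.\tag{4.2}$$

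**Theorem 5.** *Assume (4.2), $|\boldsymbol\beta|_0\le s$ and $r\ge2A\sigma\Lambda(X)/n$. For every $e\in\mathcal S_2(\sigma)$, with probability at least $1-A^{-2}$,*

$$|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2/n\le16sr^2/\kappa^2,\qquad|\hat{\boldsymbol\beta}-\boldsymbol\beta|_1\le16sr/\kappa^2.\tag{4.3}$$

*If the columns are centered, then for at least nine tenths of the $n!$ row orders one may take*

$$r=CA\sigma|X|_\infty\sqrt{n^{-1}\log(np)(\log n)^3}.\tag{4.4}$$

*The set of these orders depends only on $X$.*

*Proof.* Let $J$ be the support of $\boldsymbol\beta$, $h=\hat{\boldsymbol\beta}-\boldsymbol\beta$ and $D=|Xh|_2/\sqrt n$. On the event (4.1), minimality in (1.2) gives $D^2+r|h|_1\le4r|h_J|_1$. So $h$ lies in the cone of (4.2), and $|h_J|_1\le\sqrt sD/\kappa$. Both bounds in (4.3) follow. Condition (4.2) is invariant under row permutations, and (4.4) follows from Theorem 2 by Markov's inequality. □

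For bounded designs with $s$ and $\kappa$ fixed, (4.4) gives consistency whenever $\log p=o(n/(\log n)^3)$. It requires two moments and no dependence condition. For sign designs, the range in [26, Theorem 5] is at most $p=o(n^{q-1})$, and it requires $q>2$ moments and a finite dependence-adjusted norm. That theorem holds for every row order, which the next example shows to be impossible here.

**Example 2** (The cyclic design, continued). Let $X$ and $e$ be as in Example 1. On the cone of (4.2),

$$|Xh|_2^2/n=|h|_2^2-(\mathbf 1^\top h)^2/n\ge(1-16s/n)|h_J|_2^2,$$

so $\kappa^2\ge1/2$ for $s\le n/32$.

Let $\boldsymbol\beta$ be the $I$th unit vector, with $I$ uniform and independent of the random shift $J$ of Example 1. Then $Y=X_I+X_J$ is symmetric in $I$ and $J$, while $|X_I-X_J|_2^2=2n$ for $I\ne J$. Hence every estimator satisfies

$$\sup_{|\boldsymbol\beta|_0\le1}\mathbb P\big(|X(\tilde{\boldsymbol\beta}-\boldsymbol\beta)|_2^2/n\ge1/2\big)\ge(1-1/n)/2.$$

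In the cyclic order, no estimator is uniformly consistent even for $s=1$. In most other orders of the same rows, Theorem 5 bounds the prediction error of the Lasso by $O_{\mathbb P}(\sigma^2s(\log n)^4/n)$, uniformly over $\mathcal S_2(\sigma)$. □

### 4.2. Model selection consistency

We use the form of the irrepresentable condition that does not involve the signs of $\boldsymbol\beta$.

**Theorem 6.** *Let $J$ be the support of $\boldsymbol\beta$. Assume that $\Psi_{JJ}$ is invertible and $|||\Psi_{J^cJ}\Psi_{JJ}^{-1}|||_\infty\le1-\eta$, where $0<\eta\le1$. Suppose that*

$$r\ge\frac{2A\sigma\Lambda(X)}{\eta n},\qquad\min_{j\in J}|\beta_j|>2r\,|||\Psi_{JJ}^{-1}|||_\infty.$$

*Then, for every $e\in\mathcal S_2(\sigma)$, with probability at least $1-A^{-2}$ the Lasso estimate is unique and has the same signs as $\boldsymbol\beta$.*

*Proof.* On the event (4.1), the vector $v=X^\top e/n$ satisfies $|v|_\infty\le\eta r/2$. Define $\mathbf b_{J^c}=0$ and

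$$\mathbf b_J=\boldsymbol\beta_J+\Psi_{JJ}^{-1}(v_J-r\operatorname{sign}\boldsymbol\beta_J).$$

The condition on $\min_{j\in J}|\beta_j|$ ensures that $\mathbf b$ has the signs of $\boldsymbol\beta$. On $J$, the vector $X^\top(Y-X\mathbf b)/n$ equals $r\operatorname{sign}\mathbf b_J$. Off $J$, its entries are bounded in modulus by $\eta r/2+(1-\eta)(r+\eta r/2)<r$. These are the optimality conditions for (1.2). The strict inequality and the invertibility of $\Psi_{JJ}$ give uniqueness. □

Row permutations preserve the conditions on $\Psi$. For the orders in Theorem 5, one may therefore take $r$ to be (4.4) divided by $\eta$. The same order then serves for every support satisfying these conditions and for every error process in $\mathcal S_2(\sigma)$.
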